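# Approaching the Best Trigonometric Approximation within ε with O(nᵐ + nᵐ⁻¹ log(1/ε)) Sigmoidal Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $E_n(f)$ be the best $L^p$ approximation of a $2\pi$-periodic function of $m$ variables by trigonometric polynomials of degree $n$, and let $L=\log(1/\varepsilon)\ge1$. We construct a logistic network with one hidden layer, error at most $E_n(f)+\varepsilon\|f\|_p$, and at most
$$C_m\,n^{m-1}\Big(n+\frac{L}{\log(e+L/n)}\Big)$$
neurons. The same order holds for every activation with an exponential tail. For $m\ge2$ and $L\gg n$, it improves the counts given by earlier constructions by a factor of up to $n$.

The order is optimal in three settings:

- Laplace-sigmoid and ELU networks with arbitrary weights, when $L$ is large and $L\ge n^{1+\delta}$ for a fixed $\delta>0$.
- Logistic networks with arbitrary weights, when $e^{-n}\le\varepsilon\le\varepsilon_0/n$.
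- Saturated logistic networks with output weights $e^{O(n+L)}$, which include ours, for all $\varepsilon\le\varepsilon_0/n$.

Optimality among all logistic networks for $L\gg n$ remains open.

**Key words** Best trigonometric approximation, exponential sums, neural networks, number of hidden neurons.

## 1 Introduction

A feedforward neural network (FNN) with $m$ inputs, one hidden layer of $N$ neurons and one output computes a function
$$\mathcal N(x)=\sum_{j=1}^N c_j\,\phi(w_j\cdot x+\theta_j),\qquad x\in\mathbb R^m. \tag{1}$$
Here $w_j\in\mathbb R^m$ are the input weights, $\theta_j\in\mathbb R$ the thresholds and $c_j\in\mathbb R$ the output weights. The standard activation is the logistic sigmoid $\phi(u)=1/(1+e^{-u})$. These networks are dense in the continuous functions on any compact set [1]. The quantitative question is how many neurons a prescribed precision requires.

For periodic functions, the natural benchmark is $E_n(f)$. Wang and Xu [2] state that the error $2E_n(f)$ is attained with $2n^2(n+1)\lceil1/E_n(f)\rceil$ logistic neurons (see Remark 2 on this count). The underlying task is to reproduce a trigonometric polynomial of degree $n$ with relative error $\varepsilon=e^{-L}$. Two methods are available for it. To compare them, put $H=n+L/\log(e+L/n)$, so that Taylor polynomials of degree $O(H)$ have the required precision.

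The first method passes through algebraic polynomials. Those of degree $k$ are uniform limits of networks with $O(k^m)$ neurons, by Mhaskar [3] and Ritter [4]; see also [5, 6]. This gives $O(H^m)$ neurons. It also gives the rate $N^{-s/m}$ on Sobolev classes of order $s$. For the logistic function that rate is optimal up to a logarithm [7], and it has recently been obtained with prescribed or random hidden layers [8, 9].

The second method treats each harmonic separately, as in [2, 10, 11]. If the univariate polynomial construction is used for each harmonic, it gives $O(n^mH)$ neurons. The best count that we can extract from the literature is therefore of order
$$\min\{H^m,\;n^mH\}. \tag{2}$$

In this paper we lower (2) to $n^{m-1}H$ and prove lower bounds of the same order. We deform all the harmonics into sums of real exponentials by means of one parameter, shared by the $m$ coordinates. We then extrapolate in that parameter from only $O(H/n)$ values.

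Several ingredients are borrowed. Sharing an interpolation parameter among the factors of a product is a device from the theory of tensor rank [12, 13]. The passage from exponentials to neurons is Ritter's [4]. The lower bounds use matrix products of Blaschke–Potapov type [14] and the sign counting of Warren [15] and of Maiorov and Meir [7].

Section 2 fixes the notation and states the results. Section 3 contains the lemmas, and Section 4 the proofs of the theorems. Section 5 works out two examples, and Section 6 concludes.

## 2 Notations and Main Results

For $r\in\mathbb R^m$ put $|r|=\sum_i|r_i|$. For a positive integer $T$, let $Q_T=[-\pi T,\pi T]^m$, and let $\|\cdot\|_{p,T}$ be the $L^p$ norm for normalized Lebesgue measure on $Q_T$. We omit $T$ when $T=1$.

The space $L^p_{2\pi}$, $1\le p\le\infty$, consists of the real functions with period $2\pi$ in each variable and finite norm $\|\cdot\|_p$. For such functions $\|f\|_{p,T}=\|f\|_p$. Let $\mathcal T_n$ be the space of real trigonometric polynomials with frequencies $r\in\mathbb Z^m$, $|r|\le n$, and let
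$$E_n(f)=\min_{t\in\mathcal T_n}\|f-t\|_p .$$
Throughout, $n\ge1$, $0<\varepsilon\le1/e$, and
$$L=\log\frac1\varepsilon,\qquad H_T=nT+\frac{L}{\log\big(e+L/(nT)\big)},\qquad H=H_1 .$$
The letters $c,C,C_0,C_1,\dots$ denote positive constants. Unless stated otherwise, they depend only on $m$ and $\phi$.

All activations are continuous. We say that $\phi$ has an *exponential tail* if, on every bounded interval, $e^u$ is a uniform limit of functions $a\phi(bu+\theta)+a_0$. This is a local form of the condition in [4]. It holds for the logistic function, tanh and softplus. It also holds for the Laplace sigmoid and the ELU, which are respectively
$$\phi(u)=\begin{cases}e^u/2,&u\le0,\\ 1-e^{-u}/2,&u>0,\end{cases}\qquad\qquad \phi(u)=\begin{cases}e^u-1,&u\le0,\\ u,&u>0.\end{cases} \tag{3}$$

**Theorem 1** *Let $\phi$ have an exponential tail. For all $n,T,\varepsilon$ there is a hidden layer $(w_j,\theta_j)_{j\le N}$ with*
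$$N\le C\,n^{m-1}H_T$$
*and the following property. For every $1\le p\le\infty$ and $f\in L^p_{2\pi}$, there are output weights for which the network (1) satisfies*
$$\|f-\mathcal N\|_{p,T}\le E_n(f)+\varepsilon\|f\|_p .$$
*For the logistic function, one can take a common threshold $\theta$ and arrange that*
$$w_j\in[-n,n]^m,\qquad |c_j|\le e^{C(nT+L)}\|f\|_p,\qquad w_j\cdot x+\theta\le-(nT+L)\ \text{ on }Q_T .$$

**Remark 1** Take $T=1$.

i) If $E_n(f)>0$, choose $L=1+\log(\|f\|_p/E_n(f))$. The error $2E_n(f)$ of [2] is then attained with $O(n^{m-1}H)$ neurons. In particular,
$$O\Big(n^m+n^{m-1}\log\frac{\|f\|_p}{E_n(f)}\Big)$$
neurons suffice.

ii) The gain over (2) is the factor $\min\{(H/n)^{m-1},n\}$. For $m\ge2$, it is unbounded as $n$ and $L/n$ tend to infinity, and it equals $n$ once $H\ge n^{m/(m-1)}$. There is no gain in order if $m=1$ or $L=O(n)$.

The lower bounds concern $T=1$. Let $W_p(n,\varepsilon)$ be the least $N$ such that every $t\in\mathcal T_n$ with $\|t\|_p\le1$ admits a network (1) with $\|t-\mathcal N\|_p\le\varepsilon$. All weights and thresholds are unrestricted and may depend on $t$. Under its hypothesis, Theorem 1 gives $W_p(n,\varepsilon)\le Cn^{m-1}H$.

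Call $\phi$ *piecewise exponential* if $\mathbb R$ splits into finitely many intervals, on each of which $\phi$ is a finite linear combination of functions $u^ke^{\lambda u}$ with integer $k\ge0$ and real $\lambda$. Both activations in (3) are of this kind.

**Theorem 2** *Let $\phi$ be piecewise exponential and $1\le p\le\infty$. There is $C_0$ such that*
$$W_p(n,\varepsilon)\ge c\,n^{m-1}\frac{L}{\log L}\qquad\text{whenever } L\ge C_0\,n\log(n+1).$$
*Hence, if $\phi$ also has an exponential tail and $\delta>0$ is fixed, then $W_p(n,\varepsilon)\asymp n^{m-1}H$ for all sufficiently large $L$ with $L\ge n^{1+\delta}$. The constants in this last statement may depend on $\delta$.*

Given $n$, $\varepsilon$ and $A\ge1$, call a logistic network *$A$-saturated* if there is a cube $Q'\subset Q$ of side $1/A$ such that, for all $j$,
$$|w_j\cdot x+\theta_j|\ge\frac{n+L}{A}\ \text{ on }Q',\qquad |c_j|\le e^{A(n+L)} .$$
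Define $W_p^A(n,\varepsilon)$ like $W_p(n,\varepsilon)$, but using only these networks. For $\|f\|_p\le1$, the logistic networks of Theorem 1 are $A$-saturated whenever $A\ge A_0$, where $A_0$ depends only on $m$.

**Theorem 3** *Let $\phi$ be the logistic function and $1\le p\le\infty$. There is $\varepsilon_0=\varepsilon_0(m)>0$ such that the following hold for all $n$ and all $\varepsilon\le\varepsilon_0/n$.*

i) *$W_p(n,\varepsilon)\ge cn^m$. Hence $W_p(n,\varepsilon)\asymp n^{m-1}H$ if also $\varepsilon\ge e^{-n}$.*

ii) *For every $A\ge A_0$, with constants depending only on $m$ and $A$,*
$$W_p^A(n,\varepsilon)\asymp n^{m-1}\Big(n+\frac{L}{\log(e+L/n)}\Big).$$

**Remark 2** The count in [2] involves neither $m$ nor $\|f\|_p$, and it cannot hold as printed when $m\ge4$. Indeed, apply it to $f=\lambda t+g$ with $t\in\mathcal T_n$ and $E_n(g)=1$, and let $\lambda\to\infty$. Every $t\in\mathcal T_n$ would then be a limit of networks with $2n^2(n+1)$ neurons. For large $n$ this contradicts Theorem 3 i).

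## 3 Lemmas

We begin with a family of polynomials that joins real zeros to prescribed imaginary ones. Put
$$D=2n+1,\qquad z_k=\frac{ik}{n}\quad(|k|\le n),\qquad P(z)=\prod_{|k|\le n}(z-z_k),\qquad \tau=2^{-9D}.$$
Let $U(z)=\cos(2D\arccos z)$ be the Chebyshev polynomial of degree $2D$. Let $R$ be the remainder of $U$ on division by $P$, and set
$$U_s=U-sR,\qquad s\in\mathbb C .$$
Since $P$ has real coefficients, so does $R$. Moreover $\deg R<D$, and $P$ divides $U_1$.

**Lemma 1** i) *$|R(z)|\le2^{8D}\max(1,|z|)^D$ for all $z\in\mathbb C$.*

ii) *If $0\le s\le\tau$, then $U_s$ has $2D$ simple zeros in $(-1,1)$, and $|U_s'|\ge1$ at each of them.*

iii) *If $|z|=\rho\ge2^9$ and $|s|\le S:=(2^{-9}\rho)^D$, then $U_s(z)\ne0$ and $|U_1(z)/U_s(z)|\le2$.*

*Proof* The polynomial $R$ interpolates $U$ at the points $z_k$, so Hermite's formula gives
$$R(z)=\frac1{2\pi i}\oint_{|u|=2}\frac{U(u)}{P(u)}\,\frac{P(u)-P(z)}{u-z}\,du .$$
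On the contour, $|U(u)|\le2^{2D-1}3^{2D}\le36^D$ and $|P(u)|\ge1$. The last quotient equals $\sum_k\prod_{l<k}(z-z_l)\prod_{l>k}(u-z_l)$, whose modulus is at most $D\,(3\max(1,|z|))^{D-1}$. Since $2D\cdot36^D3^{D-1}\le2^{8D}$, we obtain i).

Let $0\le s\le\tau$. On the closed unit disc $|sR|\le2^{-D}\le1/8$, and hence $|sR'|\le D/8$ by Bernstein's inequality. Thus $U_s$ alternates in sign at the $2D+1$ extremal points of $U$ in $[-1,1]$, which gives the $2D$ zeros. At each zero $|U|\le1/8$, so
$$|U'|=2D\sqrt{\frac{1-U^2}{1-z^2}}\ge2D\sqrt{63/64}.$$
This proves ii).

For $|z|=\rho$ we have $|U(z)|\ge2^{2D-1}(\rho-1)^{2D}\ge\rho^{2D}/2$. If $|s|\le S$, then i) gives $|sR(z)|\le2^{-D}\rho^{2D}\le|U(z)|/4$. Since $S\ge1$, this also applies to $s=1$, and iii) follows. ∎

For $|k|\le n$, $x\in\mathbb R$ and $\rho\ge2^9$, define
$$u_k(s,x)=\frac1{2\pi i}\oint_{|z|=\rho}\frac{U_1(z)}{U_s(z)}\,\frac{e^{nzx}}{z-z_k}\,dz . \tag{4}$$

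**Lemma 2** *The function $u_k(\cdot,x)$ is holomorphic in a neighbourhood of the disc $|s|\le S$, and*
$$u_k(1,x)=e^{ikx},\qquad |u_k(s,x)|\le4e^{n\rho|x|}\quad(|s|\le S).$$
*For $0\le s\le\tau$, $u_k(s,\cdot)$ is a linear combination of the $2D$ real exponentials $e^{nzx}$ with $U_s(z)=0$. The moduli of its coefficients sum to at most $2^{11D}$.*

*Proof* Holomorphy and the bound follow from Lemma 1 iii). The value at $s=1$ is Cauchy's formula.

Since $U_1(z_k)=0$, the quotient $V_k(z)=U_1(z)/(z-z_k)$ is a polynomial. By the residue theorem and Lemma 1 ii),
$$u_k(s,x)=\sum_{U_s(z)=0}\frac{V_k(z)}{U_s'(z)}\,e^{nzx},\qquad 0\le s\le\tau .$$
On $|z|=2$, and hence on $[-1,1]$, we have $|V_k|\le36^D+2^{9D}\le2^{10D}$. There are $2D\le2^D$ terms, and $|U_s'(z)|\ge1$ in each. ∎

**Lemma 3** *There are $w_1,\dots,w_N\in[-n,n]^m$, with $N\le Cn^{m-1}H_T$, such that every $r\in\mathbb Z^m\cap[-n,n]^m$ admits coefficients $a_{rj}\in\mathbb C$ with*
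$$\max_{x\in Q_T}\Big|e^{ir\cdot x}-\sum_ja_{rj}e^{w_j\cdot x}\Big|\le\frac{\varepsilon}{4D^m},\qquad \sum_j|a_{rj}|\le e^{CH_T}.$$

*Proof* Put $y=e+L/(nT)$ and $\rho=2^{10}y$. Then $S=(2y)^D$, so $S-1\ge y^D$. For $x\in Q_T$ let
$$F(s,x)=\prod_{\nu=1}^mu_{r_\nu}(s,x_\nu).$$
By Lemma 2, $F(1,x)=e^{ir\cdot x}$, and $|F(s,x)|\le4^me^{\pi mnT\rho}$ for $|s|\le S$.

Take the nodes $s_\mu=\tau\mu/M$, $1\le\mu\le M$. Let $\omega(s)=\prod_\mu(s-s_\mu)$, and let $\lambda_\mu$ be the value at $1$ of the $\mu$-th Lagrange polynomial for these nodes. Then
$$F(1,x)-\sum_{\mu=1}^M\lambda_\mu F(s_\mu,x)=\frac1{2\pi i}\oint_{|s|=S}\frac{\omega(1)}{\omega(s)}\,\frac{F(s,x)}{s-1}\,ds .$$
Here $|\omega(1)|\le1$ and $|\omega(s)|\ge(S-1)^M$. The modulus of the right side is therefore at most
$$2\cdot4^me^{\pi mnT\rho}\,y^{-DM}.$$
Let $M$ be the least positive integer for which this is at most $\varepsilon/(4D^m)$. Since $nT\rho=2^{10}(e\,nT+L)$ and $\log y\ge1$,
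$$DM\le D+\frac{C(nT+L)}{\log y}\le CH_T . \tag{5}$$

By Lemma 2, $F(s_\mu,\cdot)$ is a combination of the $(2D)^m$ exponentials $e^{w\cdot x}$ for which every coordinate of $w/n$ is a zero of $U_{s_\mu}$. These vectors do not depend on $r$. By (5), their total number is at most
$$M(2D)^m\le Cn^{m-1}H_T .$$

Finally,
$$\sum_\mu|\lambda_\mu|\le\sum_\mu\frac{(M/\tau)^{M-1}}{(\mu-1)!\,(M-\mu)!}=\frac{(2M/\tau)^{M-1}}{(M-1)!}\le\Big(\frac{2e}\tau\Big)^M .$$
Thus $\sum_j|a_{rj}|\le(2e/\tau)^M2^{11Dm}\le e^{CDM}$, and (5) completes the proof. ∎

**Corollary 1** *With the same $w_j$, every $t\in\mathcal T_n$ admits real coefficients $a_j$ with*
$$\max_{x\in Q_T}\Big|t(x)-\sum_ja_je^{w_j\cdot x}\Big|\le\frac\varepsilon4\|t\|_1,\qquad \sum_j|a_j|\le e^{CH_T}\|t\|_1 .$$

*Proof* The polynomial $t$ has at most $D^m$ nonzero Fourier coefficients, each of modulus at most $\|t\|_1$. Sum the approximations of Lemma 3 and take real parts. ∎

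The next two lemmas serve the lower bounds. Matrix norms are Euclidean operator norms.

**Lemma 4** *Let $B_1,\dots,B_K$ be complex $J\times J$ matrices of rank at most one. Let $\xi_1,\dots,\xi_K>0$, and let $\zeta=e^{i\alpha}$ with $\alpha$ real. If*
$$\Big\|\sum_{j=1}^K\xi_j^lB_j-\zeta^lI\Big\|\le\eta\,3^l\qquad(0\le l\le K),$$
*then $(2\eta)^J\ge(|\sin\alpha|/7)^K$.*

*Proof* Put $b_j(z)=(z-\xi_j)/(6+\xi_j)$, so that $|b_j(z)|\le1$ for $|z|\le6$. Since $|\zeta-\xi_j|\ge\max(1,\xi_j)|\sin\alpha|$, we have $|b_j(\zeta)|\ge|\sin\alpha|/7$.

Set $\Theta^{(0)}=I$ and
$$\Theta^{(j)}(z)=\big(I-\Pi_j+b_j(z)\Pi_j\big)\,\Theta^{(j-1)}(z),$$
where $\Pi_j$ is an orthogonal projection of rank one whose range contains that of $\Theta^{(j-1)}(\xi_j)B_j$. The matrix polynomial $\Theta=\Theta^{(K)}=\sum_{l=0}^K\Theta_lz^l$ satisfies
$$\Theta(\xi_j)B_j=0\ \ (1\le j\le K),\qquad \det\Theta=\prod_jb_j,\qquad \|\Theta(z)\|\le1\ \ (|z|\le6).$$
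Cauchy's estimate gives $\|\Theta_l\|\le6^{-l}$. Therefore
$$\|\Theta(\zeta)\|=\Big\|\sum_l\Theta_l\Big(\zeta^lI-\sum_j\xi_j^lB_j\Big)\Big\|\le\eta\sum_l2^{-l}\le2\eta .$$
The conclusion follows from $|\det\Theta(\zeta)|\le\|\Theta(\zeta)\|^J$. ∎

Let $q=\lceil n/m\rceil$, $G=\{0,\dots,q-1\}^{m-1}$ and $J=q^{m-1}$. Writing $x=(x_1,x')$, put
$$t_0(x)=\frac{e^{iqx_1}}{J}\sum_{k\in G}e^{ik\cdot x'} .$$
Then $|t_0|\le1$. Since $m(q-1)+1\le n$, the real and imaginary parts of $t_0$ lie in $\mathcal T_n$. For $0<\sigma\le1$ and $0<h\le1/q$, let
$$X_l=\{(lh,\ \sigma(a+b)/q):\ a,b\in G\}.$$

**Lemma 5** *Let $g$ be a complex linear combination of at most $K$ functions $e^{w\cdot x}$, $w\in\mathbb R^m$. Suppose that, for some $x^0\in\mathbb R^m$ and $\gamma>0$,*
$$|g-t_0|\le\gamma\,3^l\quad\text{on }x^0+X_l,\qquad 0\le l\le K .$$
*Then*
$$K\log\frac{14}{qh}\ge J\Big(\log\frac1\gamma-Cn\log\frac2\sigma\Big).$$

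*Proof* For a function $v$, form the $J\times J$ matrices
$$M_l[v]=\Big(v\big(x^0+(lh,\sigma(a+b)/q)\big)\Big)_{a,b\in G}.$$
For a multiple of $e^{w\cdot x}$ they have the form $\xi^lB$, with $\xi=e^{w_1h}>0$ and $\operatorname{rank}B\le1$. For $t_0$ they are
$$M_l[t_0]=e^{iqhl}\,Z\Delta Z^{\mathsf T},\qquad Z=(e^{i\sigma k\cdot a/q})_{a,k\in G},$$
where $\Delta$ is diagonal with entries of modulus $1/J$.

The matrix $Z$ is the $(m-1)$-fold Kronecker power of the Vandermonde matrix with nodes $e^{i\sigma k/q}$, $0\le k<q$. The $k$-th and $k'$-th nodes are at distance at least $\sigma|k-k'|/(2q)$. The entries of the inverse Vandermonde matrix are the coefficients of the Lagrange polynomials, so their moduli sum to at most
$$\sum_{k=0}^{q-1}\frac{2^{q-1}(2q/\sigma)^{q-1}}{k!\,(q-1-k)!}=\frac{(8q/\sigma)^{q-1}}{(q-1)!}\le\Big(\frac{8e}\sigma\Big)^q .$$
Hence $\|(Z\Delta Z^{\mathsf T})^{-1}\|\le J(8e/\sigma)^{2q(m-1)}$.

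By hypothesis, $\|M_l[g]-M_l[t_0]\|\le J\gamma3^l$. Multiplying on the right by $(Z\Delta Z^{\mathsf T})^{-1}$ gives the hypothesis of Lemma 4, with
$$\alpha=qh,\qquad \eta=J^2(8e/\sigma)^{2q(m-1)}\gamma .$$
Use $\sin(qh)\ge qh/2$ and take logarithms. ∎

## 4 Proofs of the Theorems

### 4.1 Proof of Theorem 1

Let $t^*\in\mathcal T_n$ be a best approximation of $f$. Then $\|t^*\|_1\le\|t^*\|_p\le2\|f\|_p$. Corollary 1 gives $g=\sum_ja_je^{w_j\cdot x}$ with
$$\|f-g\|_{p,T}\le E_n(f)+\frac\varepsilon2\|f\|_p,\qquad \sum_j|a_j|\le e^{C_1H_T}\|f\|_p .$$
On $Q_T$ we have $|w_j\cdot x|\le\pi mnT$. Choose $a,b,\theta,a_0$, independently of $f$ and $p$, such that
$$|e^u-a\phi(bu+\theta)-a_0|\le\frac\varepsilon2e^{-C_1H_T}\qquad(|u|\le\pi mnT). \tag{6}$$
Substituting this approximation in $g$ adds at most $\varepsilon\|f\|_p/2$ to the error. One further neuron, with zero input weights, supplies the constant term.

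For the logistic function,
$$0\le e^u-e^{-\theta}\phi(u+\theta)\le e^{2u+\theta}.$$
Since $H_T\le nT+L$, inequality (6) holds with $a=e^{-\theta}$, $b=1$, $a_0=0$ and $\theta=-C_2(nT+L)$, for $C_2$ large. No further neuron is needed, and $c_j=e^{-\theta}a_j$. The stated bounds on the parameters follow. ∎

### 4.2 Proof of Theorem 2

Let $N=W_p(n,\varepsilon)$. We may assume $N\le n^{m-1}L\le L^m$. Approximating the real and imaginary parts of $t_0$ gives a complex combination $\mathcal N$ of $2N$ neurons with $\|t_0-\mathcal N\|_1\le2\varepsilon$.

The nonconstant neurons pass from one piece of $\phi$ to another on at most $CN$ hyperplanes. The points $x^1\in[-\pi,0]^m$ for which $x^1+[0,3\sigma]^m$ meets a given hyperplane form a set of volume at most $C\sigma$. So, for $\sigma=c/N$ with $c$ small, some cube $Q''=x^1+[0,3\sigma]^m\subset Q$ meets none of the hyperplanes.

The function $u^ke^{\lambda u}$ is a locally uniform limit of $k$-th difference quotients of $e^{\lambda u}$ in $\lambda$. Hence there is a sum $g$ of at most $K\le CN$ exponentials, as in Lemma 5, with $|g-\mathcal N|\le\varepsilon$ on $Q''$. In particular,
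$$\int_{Q''}|g-t_0|\,dx\le C\varepsilon .$$

Take $h=\sigma/(Kq)$. Then $X_l\subset[0,2\sigma]^m$ for $l\le K$. Averaging over $x^0\in x^1+[0,\sigma]^m$, we find a point $x^0$ with
$$\sum_{l=0}^K\ \sum_{x\in x^0+X_l}|g(x)-t_0(x)|\le C(K+1)J^2\sigma^{-m}\varepsilon\le L^C\varepsilon . \tag{7}$$
Both $\log(14/(qh))$ and $\log(2/\sigma)$ are at most $C\log L$. Lemma 5 therefore gives
$$CN\log L\ge J\,(L-Cn\log L).$$
If $L\ge C_0n\log(n+1)$ with $C_0$ large, the right side is at least $JL/2$. Since $J\ge(n/m)^{m-1}$, the lower bound follows.

If $L\ge n^{1+\delta}$ and $L$ is large, then the preceding condition holds and $H\asymp L/\log L$. Theorem 1 now gives the last assertion. ∎

### 4.3 Proof of Theorem 3

The upper bounds come from Theorem 1.

i) We use Warren's theorem [15] in the form given in [16]: if $k\ge\nu$, then $k$ real polynomials of degree at most $d$ in $\nu$ variables take at most $(8edk/\nu)^\nu$ sign vectors in $\{-1,0,1\}^k$.

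Let $N=W_p(n,\varepsilon)$ and $\nu=(m+2)N$. We may assume $\nu\le q^m$. For $a\in\{0,\dots,q-1\}^m$, put $x^a=2\pi a/q-(\pi,\dots,\pi)$. Let $\psi(u)=|q^{-1}\sum_{j=0}^{q-1}e^{iju}|^2$ be the normalized Fejér kernel. For data $v_a\in[0,1]$ define
$$t_v(x)=\sum_av_a\prod_{j=1}^m\psi(x_j-x^a_j).$$
Then $t_v\in\mathcal T_n$, $0\le t_v\le1$ and $t_v(x^a)=v_a$. By Bernstein's inequality, the first partial derivatives of $t_v$ are bounded by $q$.

Choose a network $\mathcal N$ with $N$ neurons and $\|t_v-\mathcal N\|_1\le\varepsilon$, and put $\kappa=\varepsilon^{1/(m+1)}$. The cubes $x^a+[0,\kappa/q]^m$ are disjoint, lie in $Q$, and have total volume $\kappa^m$. Hence some $y\in[0,\kappa/q]^m$ satisfies
$$q^{-m}\sum_a|\mathcal N(x^a+y)-v_a|\le C_3\kappa,\qquad C_3=(2\pi)^m+m .$$

Let $B=\lfloor1/(8C_3\kappa)\rfloor$, and restrict each $v_a$ to $\{1/B,2/B,\dots,1\}$. For small $\varepsilon_0$ we have $B\ge16$ and $\log B\ge cL\ge c\log n$. For at least half of the indices $a$, $|\mathcal N(x^a+y)-v_a|\le1/(4B)$. For each such index, $Bv_a$ equals the number of positive terms among
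$$\mathcal N(x^a+y)-\frac{b+1/2}{B},\qquad b=0,\dots,B-1. \tag{8}$$
Consequently, one sign vector of the $q^mB$ numbers (8) can arise from at most $2^{q^m}B^{q^m/2}$ of the $B^{q^m}$ data vectors.

On the other hand,
$$\mathcal N(x^a+y)=\sum_{j=1}^N\frac{c_j}{1+\beta_j\xi_{j1}^{a_1}\cdots\xi_{jm}^{a_m}},$$
with positive $\beta_j,\xi_{j1},\dots,\xi_{jm}$ that do not depend on $a$. After the positive denominators are cleared, the numbers (8) become fixed polynomials of degree at most $nN$ in the $\nu$ variables $c_j,\beta_j,\xi_{j1},\dots,\xi_{jm}$. Warren's theorem gives
$$(8e\,n\,q^mB)^\nu\ge(\sqrt B/2)^{q^m}\ge B^{q^m/4}.$$
Since $\log(8e\,n\,q^mB)\le C\log B$, we obtain $N\ge cn^m$.

ii) Constants may now depend on $A$. If $L\le C_0n$, then $H\le Cn$ and part i) applies. Let $L>C_0n$, where $C_0\ge2$ will be chosen last. Put $N=W_p^A(n,\varepsilon)$. We may assume $N\le n^{m-1}L\le L^m$.

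We need one cube on which approximations to both the real and the imaginary part of $t_0$ are saturated. We obtain it from a single network. Put
$$t_1=\operatorname{Re}t_0,\qquad \sigma=\frac1{8A},\qquad s_0=\frac\sigma q,\qquad e_1=(1,0,\dots,0).$$
Then
$$t_0(x)=\frac{t_1(x+s_0e_1)-e^{-i\sigma}t_1(x)}{i\sin\sigma}. \tag{9}$$
Choose an $A$-saturated network with $N$ neurons that approximates $t_1$ within $\varepsilon$. Write its cube as $x^1+[-4\sigma,4\sigma]^m$, and put $Q^*=x^1+[-3\sigma,3\sigma]^m$. Substituting this network for $t_1$ in (9) gives a complex combination $\mathcal N$ of $2N$ neurons such that:

- its coefficients have modulus at most $e^{CL}$;
- the argument of every neuron has modulus at least $L/A$ on $Q^*$;
- $\int_{Q^*}|\mathcal N-t_0|\,dx\le C\varepsilon$.

Each argument has constant sign on $Q^*$. We have $\phi(u)=1-\phi(-u)$ and
$$\Big|\phi(u)-\sum_{k=1}^b(-1)^{k-1}e^{ku}\Big|\le e^{-bL/A}\qquad(u\le-L/A).$$
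Take for $b$ a large constant. Then $\mathcal N$ is within $\varepsilon$ on $Q^*$ of a sum of at most $K=2N(b+1)$ exponential terms with real frequency vectors. Each term is bounded on $Q^*$ by $e^{C_4L}$.

On the smaller cube $Q''=x^1+[-\sigma,2\sigma]^m$, a term with frequency vector $w$ is bounded by $e^{C_4L-\sigma|w|}$. For $C_5$ large, the terms with $|w|>C_5L$ therefore contribute at most $\varepsilon$ on $Q''$. Let $g$ be the sum of the remaining terms. Then $\int_{Q''}|g-t_0|\,dx\le C\varepsilon$.

Put $h=1/(C_6L)$ with $C_6\ge\max(C_5,1)$, so that $h\le1/q$. Average as in (7), over $x^0\in x^1+[-\sigma,0]^m$ and over the indices $l\le K$ with $lh\le\sigma$. This gives a point $x^0$ such that, for these $l$,
$$|g-t_0|\le L^C\varepsilon\quad\text{on }x^0+X_l .$$

Now let $lh>\sigma$. The set $x^0+X_l$ is the translate of $x^0+X_0\subset Q^*$ by $lhe_1$. On it, each term of $g$ is at most $e^{C_4L+C_5Llh}\le e^{C_4L+l}$ in modulus. Since $l>\sigma C_6L$, a large choice of $C_6$ yields
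$$|g-t_0|\le(Ke^{C_4L}+1)e^l\le\varepsilon3^l\quad\text{on }x^0+X_l .$$

Lemma 5 thus applies with $\gamma=L^C\varepsilon$, and gives
$$CN\log(e+L/n)\ge J\,(L-C\log L-Cn)\ge JL/2$$
for $C_0$ large. In the present range $L/\log(e+L/n)\ge cH$, so $N\ge cn^{m-1}H$. ∎

## 5 Examples

**Example 1** For $\beta>1$ and $a>0$, let $\mathcal G$ be the class of real periodic functions with
$$\sum_{r\in\mathbb Z^m}|\hat f(r)|\,e^{a|r|^\beta}\le1 .$$
Up to a constant factor, the case $\beta=2$ covers solutions of the periodic heat equation at a fixed positive time with bounded initial data. Let
$$e_N=\sup_{f\in\mathcal G}\ \inf_{\mathcal N}\|f-\mathcal N\|_p,$$
where the infimum is over all networks (1) with $N$ neurons. Constants may depend on $a$ and $\beta$.

Let $\phi$ have an exponential tail. For large $L$, take $n=\lceil(L/a)^{1/\beta}\rceil$, so that $E_n(f)\le e^{-L}$ on $\mathcal G$. Theorem 1 gives the error $2e^{-L}$ with $O(L^{1+(m-1)/\beta}/\log L)$ neurons. Therefore, for large $N$,
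$$e_N\le\exp\big(-c\,(N\log N)^{\beta/(\beta+m-1)}\big). \tag{10}$$

Conversely, take $n=\lfloor(L/a)^{1/\beta}\rfloor$. If $t\in\mathcal T_n$ and $\|t\|_p\le1$, then $(2n+1)^{-m}e^{-L}t\in\mathcal G$. So, for large $L$, the inequality $e_N<e^{-3L}$ implies $W_p(n,e^{-L})\le N$. For the activations (3), Theorem 2 and (10) thus determine the rate with unrestricted weights:
$$\log\frac1{e_N}\asymp(N\log N)^{\beta/(\beta+m-1)} .$$

**Table 1** Order of the number of logistic neurons sufficient for the error $e^{-L}$ on $\mathcal G$

| Construction | General $m,\beta$ | $m=3,\ \beta=2$ |
|---|---|---|
| Algebraic polynomials | $(L/\log L)^m$ | $L^3/\log^3L$ |
| Separate harmonics | $L^{1+m/\beta}/\log L$ | $L^{5/2}/\log L$ |
| Theorem 1 | $L^{1+(m-1)/\beta}/\log L$ | $L^2/\log L$ |

**Example 2** On many periods, the gain appears already at ordinary precision. Fix $s>0$, and let $\|f\|_p\le1$ and $E_n(f)\le n^{-s}$. Theorem 1 gives the error $2n^{-s}$ on $Q_T$, which contains $T^m$ period cells, with $O(n^mT)$ logistic neurons. The two earlier methods give $O(n^mT^m)$ and $O(n^{m+1}T)$ neurons, respectively.

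## 6 Conclusions

One hidden layer of $O(n^{m-1}H)$ logistic neurons, chosen independently of the target, attains the best trigonometric approximation of degree $n$ up to $\varepsilon\|f\|_p$. For $m\ge2$ and high precision, this is of smaller order than the counts obtained from algebraic polynomials or from separate harmonics.

In the ranges given in Theorems 2 and 3, the order cannot be improved for Laplace-sigmoid and ELU networks, or for saturated logistic networks. For logistic networks with arbitrary weights we have proved only the lower bound $cn^m$, for $\varepsilon\le\varepsilon_0/n$. Whether they too require $cn^{m-1}H$ neurons when $L\gg n$ remains open.
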